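\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{\bf Mean contraction and phase transition in multivariate count time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We study multivariate count time series whose conditional law lies in an exponential family and whose conditional mean is a contraction of the past. We determine the families for which contraction forces a unique stationary solution: each covariance must depend only on the two corresponding means. Every other family carries a contracting model with a continuum of stationary ergodic solutions. The Lipschitz coefficients of this model are $O(k^{-\gamma})$ for every $\gamma<3/2$, and their sum can be taken arbitrarily close to an explicit threshold below which uniqueness holds. The exponent is sharp: under a mild variance condition, any $\gamma>3/2$ gives a unique, absolutely regular solution. In that range, a sample with a structural break is contiguous to two independent stationary samples.

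\section{Introduction}

Contraction of the conditional mean is the standard route to stationarity for count time series; see Doukhan {\it et al.} (2012) and Davis and Liu (2016). Let $\{Y_t,\,t\in\Z\}$ take values in $\N_0^m$ and satisfy
\begin{equation}\label{model}
Y_t\,|\,\mathcal F_{t-1}\sim P_{\lambda_t},\qquad \lambda_t=f(Y_{t-1},Y_{t-2},\ldots).
\end{equation}
Here $\mathcal F_{t-1}$ is generated by the past, and $P_\lambda$ is the member with mean $\lambda$ of an $m$-parameter exponential family. With $\|\cdot\|$ the $\ell^1$ norm, the contraction condition is
\begin{equation}\label{lip}
\|f(y)-f(y')\|\le\sum_{k\ge1}\alpha_k\|y_k-y'_k\|,\qquad |\alpha|:=\sum_{k\ge1}\alpha_k<1 .
\end{equation}
Estimation and change-point testing presuppose that one mechanism $f$ defines one stationary regime. We ask whether (\ref{lip}) guarantees this.

\medskip

The usual argument couples $P_\lambda$ and $P_{\lambda'}$ at expected distance $\|\lambda-\lambda'\|$, as the theorem of Doukhan and Wintenberger (2008) then applies. For $m=1$ the coupling comes from stochastic ordering (Davis and Liu (2016), Aknouche and Francq (2021)). For $m\ge2$, results are available for particular constructions of the joint law; see Fokianos {\it et al.} (2020), Debaly and Truquet (2019) and Debaly {\it et al.} (2023).

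Diop and Kengne (2021) develop inference and a change-point test that allow any dependence between the components. Their Proposition 4.1 asserts that (\ref{lip}) gives a stationary, ergodic and weakly dependent solution for every exponential family. Its proof obtains the above coupling by using one copula for all $\lambda$ and indexing each marginal law by its own mean. Neither step is available in a general exponential family.

\medskip

We show that the obstruction is real and locate it.
\begin{enumerate}
\item[(i)] Contraction always gives a stationary ergodic solution. It always gives uniqueness if and only if $\mathrm{Cov}_\lambda(Y_i,Y_j)$ depends only on $(\lambda_i,\lambda_j)$.
\item[(ii)] For every other family, we construct a contraction with a continuum of stationary ergodic solutions. The construction approaches two thresholds at once: a value $1/\kappa$ for the sum of the coefficients, and the value $3/2$ for their decay exponent.
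\item[(iii)] Both thresholds are exact. Diop and Kengne (2021) assume $\alpha_k=O(k^{-\gamma})$ with $\gamma>3/2$ in order to approximate their quasi-likelihood. This exponent turns out to mark where the model ceases to determine the process. Above it, we also reduce a structural break to two independent stationary samples.
\end{enumerate}

The closest earlier results concern chains with complete connections, or $g$-measures. Bramson and Kalikow (1993) found a positive continuous kernel with several stationary laws, and the use of nested time scales goes back to them. Hulse (2006) showed that Dobrushin's contraction condition cannot essentially be improved. Johansson and \"Oberg (2003) proved uniqueness under square summable variations, and Berger {\it et al.} (2018) showed that the exponent $2$ is optimal. The latter example bounds the variations, which correspond to the tails $\sum_{k>n}\alpha_k$, and gives no summable bound on the individual coefficients. The linear binary chain of Hammond and Sheffield (2013), which guided our construction, has a continuum of stationary laws when $1<\gamma<3/2$. However, its transition probabilities reach $0$ and $1$. To our knowledge, Proposition \ref{scalar} below is the first example of non-uniqueness for a uniformly positive kernel with coefficients $O(k^{-\gamma})$ for some $\gamma>1$. Our proof of uniqueness for $\gamma>3/2$ adapts to unbounded counts the absolute continuity method of Johansson {\it et al.} (2007) and Gallesco {\it et al.} (2018).

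\medskip

Section 2 states the assumptions and the main results. Section 3 applies them to particular families, and Section 4 to change-point detection. The proofs are in Section 5.

\section{Stability and phase transition}

\subsection{Assumptions}

Consider the family $p(y|\eta)=\exp\{\eta^Ty-A(\eta)\}h(y)$, $y\in\N_0^m$. We assume throughout that its natural parameter space is open and non-empty, and that the support $S$ of $h$ lies in no affine hyperplane. Then $\nabla A$ is a smooth diffeomorphism onto the interior $\Lambda$ of the convex hull of $S$ (Barndorff-Nielsen (1978), Chapter 9). For $\lambda\in\Lambda$, let $V(\lambda)$ be the covariance matrix of $P_\lambda$.

A \emph{contraction} is a map $f$ into $\Lambda$, defined at least on $\{y:\sum_k\alpha_k\|y_k\|<\infty\}$, which satisfies (\ref{lip}). A \emph{stationary solution} is a strictly stationary process satisfying (\ref{model}) and $\E\|Y_0\|<\infty$. Uniqueness means uniqueness in law.

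Let $\mathcal W(P,P')$ be the minimum of $\E\|Y-Y'\|$ over all couplings of $P$ and $P'$, and set
\[
\kappa=\sup_{\lambda\ne\lambda'}\frac{\mathcal W(P_\lambda,P_{\lambda'})}{\|\lambda-\lambda'\|}\in[1,\infty].
\]
The following condition is used only where it is mentioned.

\medskip
\noindent\textbf{Assumption V}: \emph{The range of $f$ lies in a convex subset of $\Lambda$ on which $\|V(\lambda)^{-1}\|\le C(1+\|\lambda\|)$.}

\medskip
\noindent It holds, for instance, when the range of $f$ lies in a compact subset of $\Lambda$.

\subsection{Main results}

\begin{thm}\label{class}
The following properties of the family are equivalent.
\begin{enumerate}
\item[(i)] For every contraction $f$, the model (\ref{model}) has exactly one stationary solution.
\item[(ii)] $\kappa=1$.
\item[(iii)] For all $i,j$, the covariance $V_{ij}(\lambda)$ is a function of $(\lambda_i,\lambda_j)$ alone.
\item[(iv)] For every $l$, the law of $(Y_i)_{i\ne l}$ under $P_\lambda$ does not depend on $\lambda_l$.
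\end{enumerate}
\end{thm}
The link between (iii) and (iv) belongs to the theory of cuts in exponential families; see Barndorff-Nielsen (1978) and Bar-Lev {\it et al.} (1994). The hard implication is (i)$\Rightarrow$(ii). It follows from the next theorem, which is our main result.

\begin{thm}\label{phase}
Assume that $\kappa>1$, and let $1/\kappa<a<1$. There are a contraction $f$, with values in a compact segment of $\Lambda$, and a bounded function $g$ on $\N_0^m$ with the following properties.
\begin{enumerate}
\item[(a)] $|\alpha|\le a$, and $\alpha_k=O(k^{-\gamma})$ for every $\gamma<3/2$.
\item[(b)] For each $\mu\in[-1/2,1/2]$, there is a stationary ergodic solution with $\E g(Y_0)=\mu$.
\item[(c)] The solutions with $\mu=-1/2$ and $\mu=1/2$ have different mean vectors.
\end{enumerate}
\end{thm}
Neither $1/\kappa$ nor $3/2$ can be improved.

\begin{thm}\label{stab}
Let $f$ be a contraction.
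\begin{enumerate}
\item[(a)] There is a stationary ergodic solution.
\item[(b)] If $|\alpha|<1/\kappa$, the stationary solution is unique.
\item[(c)] If Assumption \textbf{V} holds and $\alpha_k=O(k^{-\gamma})$ for some $\gamma>3/2$, the stationary solution is unique and absolutely regular. Moreover, for the process started from the zero past, the law of $(Y_{n+t})_{t\ge1}$ converges in total variation to the stationary law.
\end{enumerate}
\end{thm}
The coupling used for Proposition 4.1 of Diop and Kengne (2021) thus exists exactly for the families of Theorem \ref{class}. Part (a) proves the stationarity and ergodicity asserted there. Part (c) recovers the weak dependence, because an integrable absolutely regular process is $\tau$-weakly dependent. We do not decide whether some weakly dependent solution always exists, and we do not treat the boundary cases $|\alpha|=1/\kappa$ and $\gamma=3/2$.

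\section{Application to some multivariate count distributions}

\textbf{Families with $\kappa=1$.} Property (iii) holds for $m=1$ and for independent components. It holds for the multinomial and negative multinomial families, where $V_{ij}=\lambda_i\mathbf 1_{i=j}\mp\lambda_i\lambda_j/r$. For $m=2$, it says that the family is diagonal in the sense of Bar-Lev {\it et al.} (1994), who classified such families.

\medskip
\noindent\textbf{Poisson counts with a common shock.} Fix $b>0$. Let $Y_i=N_i+N_0$, where the $N_i$ are independent Poisson variables with means $\mu_i=e^{\eta_i}$ for $1\le i\le m$, and $\mu_0=b\mu_1\cdots\mu_m$. This is the exponential family with $A(\eta)=\mu_0+\cdots+\mu_m$. Since $V_{ii}=\lambda_i$, we have $\kappa=1$ when $m=2$. When $m=3$, the covariance $V_{12}=\mu_0$ solves $\mu_0=b\prod_{i}(\lambda_i-\mu_0)$, so it increases strictly with $\lambda_3$. Contraction therefore ensures uniqueness for two such counts, but not for three.

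For $m=3$, Assumption \textbf{V} holds as soon as all components of $f$ are at least some $c>0$. Indeed, $u^TVu=\sum_{i=1}^3\mu_iu_i^2+\mu_0(u_1+u_2+u_3)^2$, and any three of these four linear forms are independent. It is thus enough to bound three of the weights from below. If $\mu_0\le c/2$, the other three are at least $c/2$. Otherwise $\mu_1\mu_2\mu_3\ge c/(2b)$, and the two largest factors are at least $(c/(2b\|\lambda\|))^{1/2}$.

\medskip
\noindent\textbf{The auto-Poisson family.} Take $h(y)=e^{-by_1y_2}/(y_1!\,y_2!)$ with $b>0$. The law of $Y_1$ is proportional to $\exp\{\eta_1y+e^{\eta_2-by}\}/y!$, and it determines both parameters. Hence (iv) fails and $\kappa>1$.

\medskip
\noindent\textbf{A three-point family.} Take $S=\{(0,0),(2r,0),(r,1)\}$ with $r\in\N$. Changing $\lambda_2$ by $\delta$ while keeping $\lambda_1=r$ moves a mass $\delta$ over a distance $r+1$. Hence $\kappa\ge r+1$. No positive bound on $|\alpha|$ gives uniqueness for all bivariate families.

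\section{Application to change-point detection}

Let $f_1,f_2$ be contractions and let $1\le t^*_n<n$. A change at time $t_n^*$ can be described in two ways.
\begin{itemize}
\item Under $\mathbf P_n^{I}$, the segments $(Y_1,\ldots,Y_{t_n^*})$ and $(Y_{t_n^*+1},\ldots,Y_n)$ come from independent stationary solutions for $f_1$ and $f_2$.
\item Under $\mathbf P_n^{B}$, one process follows (\ref{model}) with $f_1$ up to time $t_n^*$ and with $f_2$ afterwards, so that the first regime feeds the second. Its past before time $1$ is either zero or stationary for $f_1$.
\end{itemize}
Diop and Kengne (2021) treat alternatives made of two stationary segments, such as the first. The second describes a break in a running system.

\begin{thm}\label{contig}
Assume that $f_1$ and $f_2$ satisfy the conditions of Theorem \ref{stab}(c). For any sequence $(t_n^*)$ and any events $E_n\in\sigma(Y_1,\ldots,Y_n)$,
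\[
\mathbf P_n^{I}(E_n)\to0\quad\Longleftrightarrow\quad\mathbf P_n^{B}(E_n)\to0 .
\]
\end{thm}
Any test whose power tends to one under $\mathbf P_n^I$ therefore has the same property under $\mathbf P_n^B$. Rates in probability for estimators of the parameters or of the break date transfer in the same way.

For $\kappa>1$ and $\gamma<3/2$, the formulation by two stationary segments can break down. By Theorem \ref{phase}(c), the segments can have different means although $f_1=f_2$.

\section{Proofs of the main results}

The letter $C$ denotes a finite positive constant which may change from line to line.

\subsection{A scalar chain with a continuum of stationary laws}

Let $B\ge1$ and let $\mathcal A\subset[-B,B]$ be finite. Let $(q_s)_{s\in[-1,1]}$ be probability laws on $\mathcal A$ such that $q_s$ has mean $s$, $q_s$ is stochastically non-decreasing in $s$, and each $s\mapsto q_s(x)$ is positive and $C^2$. In this subsection, constants depend only on $B$ and $(q_s)$.

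\begin{prop}\label{scalar}
For every $\varepsilon>0$, there is a non-decreasing map $G:[-B,B]^{\N}\to[-1,1]$ such that:
\begin{enumerate}
\item[(a)] $|G(x)-G(x')|\le\sum_ka_k|x_k-x_k'|$, where $\sum_ka_k\le1+\varepsilon$ and $\sup_kk^\gamma a_k<\infty$ for every $\gamma<3/2$;
\item[(b)] for each $\mu\in[-1/2,1/2]$, there is a stationary process $(X_t)$ whose conditional law given its past is $q_{G(X_{t-1},X_{t-2},\ldots)}$ and whose time average is $\mu$ almost surely.
\end{enumerate}
\end{prop}
We build chains whose average output reproduces an input $u$, although $u$ has less and less influence on a single transition. Each new level replaces most of the input by a moving average of the output. This multiplies the influence of $u$ by about $\theta$ and the time scale by about $\theta^{-2}$, which accounts for the exponent $3/2$. The bias created at each level is removed by recalibrating the input. In the limit, the input disappears from the transition law but survives in the stationary law.

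\subsubsection{The induction}

Fix a large integer $J$. For $j\ge J$, put
\[
D_j=2^{j^2},\quad L_j=D_j^4,\quad \theta_j=2^{-j^4},\quad K_j=L_j/\theta_j,\quad p_j=2^{-j^5}.
\]
Starting from $T_J=4^J$, $\Gamma_J=1$ and $\rho_J=J^42^{-J}$, define
\[
T_{j+1}=K_j^2T_j,\qquad \Gamma_{j+1}=2\theta_j\Gamma_j,\qquad \rho_{j+1}=j^4\rho_j/L_j,\qquad N_j=K_jT_j .
\]
The numbers $\ell_j=\rho_j\Gamma_j\sqrt{T_j}$ satisfy $\ell_J=J^4$ and $\ell_{j+1}=2j^4\ell_j$. Thus $1\le\ell_j\le(2j^4)^j$. Also $2^{-2j^3}\le\rho_j\le j^42^{-j}$. For each fixed $r$, it follows that
\begin{equation}\label{scales}
(j\ell_j)^r=o(D_j),\qquad (L_j/\rho_j)^r=o(1/\theta_j),\qquad K_j^r=o(1/p_j)
\end{equation}
as $j\to\infty$, uniformly in $J\le j$. All comparisons of parameters below follow from these bounds once $J$ is large enough.

Let $b_j=1/2+1/j$. Choose a non-decreasing, $1$-Lipschitz, $C^2$ function $\chi_j$ on $\R$ with
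\[
\chi_j(u)=u\ \text{ for }|u|\le b_j,\qquad |\chi_j|\le b_j+j^{-3},\qquad |\chi_j''|\le Cj^3 .
\]
Let $Q(s,\cdot)$ be the quantile function of $q_s$. Let $(U_t)$ be independent uniform variables, and put $\mathcal U_t=\sigma(U_1,\ldots,U_t)$. Given $G_j:[-B,B]^{j-J}\times\R\to[-1,1]$, the \emph{level $j$ chain with input $(u_t)$} has state $Z_t=(Z_{t,i})_{J\le i<j}$ and dynamics
\[
X_{t+1}=Q\big(G_j(Z_t,u_t),U_{t+1}\big),\qquad Z_{t+1,i}=Z_{t,i}+(X_{t+1}-Z_{t,i})/N_i .
\]
We require four properties. The last three concern every constant input $u\in\R$ and every initial state.
\begin{enumerate}
\item[(H1)] $G_j$ is continuous, non-decreasing in all arguments and $C^2$ in $u$, with $\partial_uG_j\le\Gamma_j$ and $|\partial_u^2G_j|\le\Gamma_j/\theta_j$.
\item[(H2)] For every measurable non-decreasing $\varphi$ with values in $[0,1]$, the function $z\mapsto\E_z\varphi(Z_{T_j})$ has oscillation at most $p_j$.
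\item[(H3)] $|\E X_t-\chi_j(u)|\le p_j$ for all $t>T_j$.
\item[(H4)] With probability at least $1-p_j$, $\ \max_{T_j<t\le2T_j}\big|\sum_{i=T_j+1}^t(X_i-\chi_j(u))\big|\le\rho_jT_j$.
\end{enumerate}
By (H1), two chains driven by the same uniforms remain ordered as long as their initial states and inputs are ordered. We refer to this as \emph{comparison}.

At level $J$ the state is empty, and we take $G_J(u)=\chi_J(u)$. The outputs are independent with mean $\chi_J(u)$, so (H1)--(H3) are immediate. Hoeffding's maximal inequality bounds the failure probability in (H4) by $2\exp(-J^8/(2B^2))\le p_J$.

\begin{lem}\label{step}
Assume that $G_j$ satisfies (H1)--(H4). There is a non-decreasing $C^2$ map $\psi_j:\R\to[-1,1]$ such that
\begin{equation}\label{rec}
G_{j+1}(z,v,u):=G_j\big(z,(1-\theta_j)v+\theta_j\psi_j(u)\big)
\end{equation}
satisfies (H1)--(H4) at level $j+1$. Moreover, for every constant input $u$ and every initial state, the level $j+1$ chain satisfies
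\begin{equation}\label{track}
\E\,|Z_{T_{j+1},j}-\chi_{j+1}(u)|\le\rho_j .
\end{equation}
\end{lem}

\noindent\textbf{Proof.} We drop the index $j$. Let $I=[-b+j^{-3},b-j^{-3}]$ and $u\in I$. We first study the Markov chain $(Z_t,v_t)$, from an arbitrary initial state, in which $Z$ is the level $j$ chain with input
\[
w_t=(1-\theta)v_t+\theta u,\qquad\text{where}\quad v_{t+1}=v_t+(X_{t+1}-v_t)/N .
\]
Write $v^k=v_{kT}$ and $w^k=w_{kT}$, and call $(kT,(k+1)T]$ the block $k$. Put
\[
\nu=j^3\rho/\sqrt L,\qquad k_0=j^4K/\theta,\qquad k_1=DK/\theta .
\]
Since $K/\theta=K^2/L$, we have $k_0<k_1<K^2$. The function $F(v)=v-\chi((1-\theta)v+\theta u)$ satisfies
\begin{equation}\label{drift}
\theta\le F'\le1,\qquad F(v)=\theta(v-u)\ \text{ for }|v-u|\le j^{-3}.
\end{equation}

\emph{Step 1: the recursion over blocks.} Over two consecutive blocks, $v_t$ and $w_t$ move by at most $\Delta:=4B/K$. For $k\ge1$, set
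\[
\Delta_k=3\big(\rho+|F(v^{k-1})|\big)/K .
\]
Both $\Delta$ and $\Delta_k$ are at most $\rho/5$. At time $(k-1)T$, start four level $j$ chains from $Z_{(k-1)T}$, driven by the same uniforms as $Z$, with constant inputs $w^{k-1}\pm\Delta$ and $w^{k-1}\pm\Delta_k$. Let $E_k$ be the event that one of them violates the bound in (H4). Then
\begin{equation}\label{bad}
E_k\in\mathcal U_{(k+1)T},\qquad \prob(E_k\,|\,\mathcal U_{(k-1)T})\le4p .
\end{equation}
Call the block $k$ \emph{regular} if $k\ge2$ and neither $E_{k-1}$ nor $E_k$ occurs.

Suppose that the block $k$ is regular. By comparison with the inputs shifted by $\pm\Delta$, the partial sums of $X_i-\chi(w^{k-2})$ on the block $k-1$ are bounded by $(\rho+\Delta)T$ in absolute value. So are those of $X_i-\chi(w^{k-1})$ on the block $k$. Hence, for $(k-1)T\le t\le(k+1)T$,
\[
N|v_t-v^{k-1}|=\Big|\sum_{i=(k-1)T+1}^t(X_i-v_{i-1})\Big|\le T\big(2\rho+5\Delta+2|F(v^{k-1})|\big)\le N\Delta_k .
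\]
Thus comparison also applies with the inputs $w^{k-1}\pm\Delta_k$.

For any $k\ge1$, let $S_k$ be the average of $X$ over the block $k$. Let $S_k^-\le S_k^+$ be the corresponding averages for the inputs $w^{k-1}\mp\Delta_k$. Define $\widehat S_k$ by projecting $S_k$ first on $[S_k^-,S_k^+]$ and then on $\chi(w^{k-1})+[-2\rho,2\rho]$. The second projection has no effect outside $E_k$, and neither has any effect on a regular block. Since $p\le\rho/K$, (H3) and (\ref{bad}) give
\[
\E(\widehat S_k\,|\,\mathcal U_{(k-1)T})=\chi(w^{k-1})+O(\Delta_k).
\]
Put $\xi_k=\widehat S_k-\E(\widehat S_k|\mathcal U_{(k-1)T})$ and $\xi_0=0$. Then $|\xi_k|\le4\rho$, and both $(\xi_{2k})$ and $(\xi_{2k+1})$ are martingale difference sequences.

On a regular block, $K(v^{k+1}-v^k)=S_k-v^{k-1}+O(\Delta_k)$ and $|F(v^k)-F(v^{k-1})|\le\Delta_k\le\rho$. Therefore
\begin{equation}\label{block}
v^{k+1}=v^k+\frac{\xi_k-F(v^k)}K+O\Big(\frac{\rho+|F(v^k)|}{K^2}\Big).
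\end{equation}
On any other block, (\ref{block}) holds with error $O(1/K)$.

\medskip
\emph{Step 2: linearization.} Let $\zeta_0=0$ and $\zeta_{k+1}=(1-\theta/K)\zeta_k+\xi_k/K$. Then $\zeta_k$ is a linear combination of the $\xi_i$ whose squared weights sum to at most $1/L$. Let $\Omega$ be the event that at most two of $E_1,\ldots,E_{2K^2}$ occur and that
\[
|\zeta_k|\le\nu,\qquad\Big|\sum_{i<k}\xi_i\Big|\le j^3\rho K\qquad\text{for all }k\le2K^2 .
\]
Among any three indices, two have the same parity. By (\ref{bad}), and by Azuma's inequality applied to each parity,
\[
\prob(\Omega^c)\le2(4K^2p)^2+CK^2e^{-j^6/C}\le p_{j+1}.
\]

Put $d_k=v^k-u-\zeta_k$. On $\Omega$ we have $|\zeta_k|\le j^{-3}$, so (\ref{drift}) gives $F(v^k)=\theta\zeta_k+c_kd_k$ with $c_k\in[\theta,1]$. By (\ref{block}), on a regular block,
\[
|d_{k+1}|\le\Big(1-\frac{c_k}K+\frac{Cc_k}{K^2}\Big)|d_k|+\frac{C\rho}{K^2}\le\Big(1-\frac\theta{2K}\Big)|d_k|+\frac{C\rho}{K^2}.
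\]
There are at most six other blocks, and each adds $O(1/K)$. Hence $|d_k|\le2Be^{-k\theta/(2K)}+C\rho/L+C/K$. It follows that, on $\Omega$,
\begin{equation}\label{lin}
|v^k-u-\zeta_k|\le C\rho/L\quad\text{and}\quad|v^k-u|\le2\nu,\qquad k_0\le k\le2K^2 .
\end{equation}
We have $\E\zeta_k=0$, and $|\zeta_k|\le4\rho/\theta\le K$ always. For the same $k$, we deduce
\begin{equation}\label{mom}
|\E v^k-u|\le C\rho/L,\qquad \|v^k-u\|_{L^2}\le3\nu .
\end{equation}

\emph{Step 3: the response to the input.} Fix the initial state and $k\in[k_0,k_1]$, and put $M_k(u)=\E v^k$. The states are functions of the outputs, and these functions do not involve $u$. The likelihood of $X_1,\ldots,X_{kT}$ is $\Pi(u)=\prod_tq_{s_t}(X_t)$, where $s_t=G_j(Z_{t-1},w_{t-1})$. By (H1), $|\partial_us_t|\le\theta\Gamma$ and $|\partial_u^2s_t|\le\theta\Gamma$. Set
\[
\sigma_k=\frac1{\theta\Gamma\sqrt{kT}}\le1,\qquad\text{so that}\quad\sigma_{k_0}=\frac\rho{j^2\ell D^2},\quad\sigma_{k_1}=\frac\rho{\ell D^{5/2}} .
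\]
The score $\Pi'/\Pi$ is a sum of $kT$ martingale differences bounded by $C\theta\Gamma$, so its $L^4$ norm is at most $C/\sigma_k$. Moreover,
\[
\frac{\Pi''}\Pi=\Big(\frac{\Pi'}\Pi\Big)^2+\sum_t(\partial_us_t)^2\,\partial_s^2\log q_{s_t}(X_t)+\sum_t\partial_u^2s_t\,\partial_s\log q_{s_t}(X_t).
\]
The first sum is bounded by $C/\sigma_k^2$. The second is a martingale with $L^2$ norm at most $C/\sigma_k$. For $r=1,2$, we have $M_k^{(r)}(u)=\E[(v^k-u)\Pi^{(r)}/\Pi]$. Therefore
\begin{equation}\label{der}
|M_k'(u)|\le\frac{C\|v^k-u\|_{L^2}}{\sigma_k},\qquad |M_k''(u)|\le\frac{C\nu}{\sigma_{k_1}^2}=\frac{Cj^3\ell^2D^3}\rho .
\end{equation}
Apply Taylor's formula to $M_k(u)-u$, with a step of length $\rho D^{-7/2}$ inside $I$. By (\ref{mom}), (\ref{der}) and (\ref{scales}),
\begin{equation}\label{slope}
|M_k'(u)-1|\le Cj^3\ell^2D^{-1/2}\le1/2,\qquad u\in I .
\end{equation}

\emph{Step 4: loss of memory.} Let $y=v^{k_0}-u$. By (\ref{der}) and (\ref{slope}), $\E y^2\ge\sigma_{k_0}^2/C$. By (\ref{lin}), $\E y^2\le2\nu\E|y|+Cp$. Hence
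\[
\E|y|\ge\frac{\sigma_{k_0}^2}{C\nu}=\frac\rho{Cj^7\ell^2D^2}.
\]
This bound is of larger order than $\Delta$, $p$ and $|\E y|\le C\rho/D^4$. In particular, $\E y^+$ and $\E y^-$ satisfy a lower bound of the same form. Since $\E y^\pm\le\Delta+2\nu\prob(\pm y\ge\Delta)+Cp$, we obtain, from every initial state,
\begin{equation}\label{split}
\min\big\{\prob(v^{k_0}\ge u+\Delta),\,\prob(v^{k_0}\le u-\Delta)\big\}\ge\pi:=\frac1{Cj^{10}\ell^2}.
\end{equation}

We now use the splitting argument of Dubins and Freedman (1966). Let $\varphi(z,v)$ be measurable and non-decreasing, with values in $[0,1]$. Let $\beta=\E\varphi(\widetilde Z_T,u)$, where $\widetilde Z$ is the level $j$ chain with constant input $u$ started from $0$. If $v_0\ge u+\Delta$, then $v_t\ge u$ and $w_t\ge u$ for $t\le T$. Comparison and (H2) then give $\E\varphi(Z_T,v_T)\ge\beta-p$. Likewise, this expectation is at most $\beta+p$ if $v_0\le u-\Delta$.

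By (\ref{split}), the expectation of $\varphi$ after $k_0+1$ blocks therefore lies in $[\pi(\beta-p),\,1-\pi(1-\beta-p)]$, whatever the initial state. This interval has length at most $1-\pi/2$. The transition operator preserves monotonicity, so the bound can be iterated. For $t\ge k_1T$, we get
\begin{equation}\label{mix}
\operatorname*{osc}_{(z,v)}\ \E_{z,v}\varphi(Z_t,v_t)\le(1-\pi/2)^{\lfloor k_1/(k_0+1)\rfloor}\le e^{-\sqrt D}\le\frac{p_{j+1}}{4B}.
\end{equation}

\emph{Step 5: calibration.} Let $M$ be the function $M_{k_1}$ for the zero initial state. By (\ref{mom}), $|M(u)-u|\le C\rho/L\le j^{-3}$. Since $b_j-b_{j+1}>3j^{-3}$, the range of $\chi_{j+1}$ lies in $M(I)$. By (\ref{slope}), we can define
\[
\psi_j=M^{-1}\circ\chi_{j+1}:\R\to I .
\]
Then $0\le\psi_j'\le2$ and $|\psi_j''|\le8\sup|M''|+Cj^3\le1/\theta$. Hence
\[
\partial_uG_{j+1}\le2\theta\Gamma=\Gamma_{j+1},\qquad|\partial_u^2G_{j+1}|\le4\theta\Gamma+\Gamma\le\Gamma_{j+1}/\theta_{j+1}.
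\]
This proves (H1). The level $j+1$ chain with input $u'$ is the chain $(Z_t,v_t)$ with $u=\psi_j(u')$, and then $M(u)=\chi_{j+1}(u')$. So (H2) follows from (\ref{mix}), and (\ref{track}) follows from (\ref{mom}) with $k=K^2$.

For (H3), apply (\ref{mix}) and the Markov property to $v$ and to $G_j(z,(1-\theta)v+\theta u)$. For $t>k_1T$, this shows that $|\E v_t-M(u)|\le p_{j+1}/2$, and that all the numbers $\E X_t$ lie in one interval of length $p_{j+1}/2$. The distance from $\E v_t$ to this interval tends to zero, because $v_t$ is an exponential average of the outputs. Thus $|\E X_t-M(u)|\le p_{j+1}$.

For (H4), let $T'=K^2T$ and $T'<t\le2T'$. On $\Omega$, by (\ref{lin}) and $1/K\le\rho/L$,
\[
\sum_{i=T'+1}^t(X_i-M(u))=N(v_t-v_{T'})+\sum_{i=T'}^{t-1}(v_i-M(u))=T\sum_{K^2\le k<\lfloor t/T\rfloor}\zeta_k+O(\rho T'/L).
\]
Summing the recursion for $\zeta$ gives, on $\Omega$ and for $k'\le k''\le2K^2$,
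\[
\Big|\sum_{k'\le k<k''}\zeta_k\Big|=\Big|\frac K\theta(\zeta_{k'}-\zeta_{k''})+\frac1\theta\sum_{k'\le k<k''}\xi_k\Big|\le\frac{3j^3\rho K^2}L .
\]
The sums in (H4) are therefore at most $j^4\rho T'/L=\rho_{j+1}T_{j+1}$ in absolute value on $\Omega$. \qed

\subsubsection{Proof of Proposition \ref{scalar}}

(a) Put $z_j(x)=N_j^{-1}\sum_{k\ge1}(1-1/N_j)^{k-1}x_k$, and write $G_n(x,u)$ for $G_n((z_j(x))_{J\le j<n},u)$. By (\ref{rec}) and (H1), $|G_{n+1}(x,u')-G_n(x,u)|\le2B\Gamma_n$ for $u,u'\in[-1,1]$. So $G_n(x,u)$ converges uniformly to a non-decreasing limit $G(x)$ which does not depend on $u$.

The function $G_n$ is $\Gamma_j$-Lipschitz in $z_j$. We may therefore take
\[
a_k=\sum_{j\ge J}\Gamma_jN_j^{-1}(1-1/N_j)^{k-1}.
\]
Then $\sum_ka_k=\sum_j\Gamma_j\le(1-2\theta_J)^{-1}\le1+\varepsilon$ for $J$ large. For $1<\gamma<3/2$, the bound $(1-1/N)^{k-1}\le C(N/k)^\gamma$ gives $k^\gamma a_k\le C\sum_j\Gamma_jN_j^{\gamma-1}$. This series converges because, for fixed $J$, $\log_2\Gamma_j\sim-j^5/5$ and $\log_2N_j\sim2j^5/5$.

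\medskip
(b) The level $n$ chain with constant input $\mu$ is a Feller chain on a compact space. It has a two-sided stationary version, in which $Z_{t,j}=z_j(X_t,X_{t-1},\ldots)$. Put $e_j=\E|Z_{0,j}-\mu|$. By (\ref{track}), $e_{n-1}\le\rho_{n-1}$.

For $j<n-1$, the coordinates $(Z_{t,i})_{i\le j}$ form a level $j+1$ chain whose input is within $2B\theta_{j+1}$ of $Z_{t,j+1}$. During $T_{j+1}$ steps, $Z_{t,j+1}$ moves by at most $2B/K_{j+1}\le2B\theta_{j+1}$. Compare with the constant inputs $Z_{0,j+1}\pm4B\theta_{j+1}$ and apply (\ref{track}). Since $\chi_{j+1}$ is $1$-Lipschitz and fixes $\mu$, we get $e_j\le e_{j+1}+4B\theta_{j+1}+2\rho_j$. Thus, for all $n>j$,
\begin{equation}\label{conc}
\E|z_j(X_0,X_{-1},\ldots)-\mu|\le\sum_{i\ge j}(4B\theta_{i+1}+2\rho_i).
\end{equation}

Take a weak subsequential limit on $\mathcal A^\Z$ as $n\to\infty$. The limit is stationary. Its transition law is $q_G$, because $G_n(\cdot,\mu)$ converges uniformly to the continuous function $G$. It satisfies (\ref{conc}) for every $j$, because $z_j$ is continuous. As $j\to\infty$, the Abel averages $z_j(X_0,X_{-1},\ldots)$ converge to the time average by the ergodic theorem, and the right side of (\ref{conc}) tends to zero. The time average is therefore $\mu$. \qed

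\subsection{Proof of the results of Section 2}

\subsubsection{Proof of Theorem \ref{stab}}

(a) Start from $Y_t=0$ for $t\le0$. The components are non-negative, so $\E\|Y_t\|=\E\|\lambda_t\|$ for $t\ge1$. Induction gives $\E\|Y_t\|\le c_0:=\|f(0)\|/(1-|\alpha|)$. Shift the process by an independent uniform time in $\{1,\ldots,n\}$. The shifted laws are tight, and any subsequential limit is stationary with $\E\|Y_0\|\le c_0$.

For all these laws, including the limit, replacing the arguments of $f$ beyond lag $r$ by zero changes $\lambda_0$ by at most $c_0\sum_{k>r}\alpha_k$ in $L^1$. Hence $\lambda_0$ converges in law jointly with the process. The map $\lambda\mapsto P_\lambda(y)$ is continuous on $\Lambda$. So the identities
\begin{equation}\label{ident}
\E\big[\mathbf 1\{Y_{-1}=y_1,\ldots,Y_{-r}=y_r\}\big(\mathbf 1\{Y_0=y\}-P_{\lambda_0}(y)\big)\big]=0
\end{equation}
pass to the limit, which is thus a solution.

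Under any stationary solution, the shifts of the integrand in (\ref{ident}) are bounded martingale differences, so their time average vanishes almost surely. There are countably many such identities. Almost every ergodic component of a stationary solution is therefore a stationary solution.

\medskip
(b) Take two stationary solutions with independent pasts up to time $0$. At each later time, couple their conditional laws optimally; this can be done measurably (Villani (2009), Corollary 5.22). The bounded sequence $d_t=\E\|Y_t-Y_t'\|$ satisfies $d_t\le\kappa\sum_k\alpha_kd_{t-k}$ for $t\ge1$. Thus $\limsup d_t\le\kappa|\alpha|\limsup d_t$, and $d_t\to0$. By stationarity, the two laws coincide.

\medskip
(c) For a past $x$, put $R(x)=\sum_{i\ge1}i^{1/2-\gamma}\|x_i\|$. These weights are summable, so the past of a stationary solution satisfies $\E R<\infty$. Put $\delta_t(x)=\sum_i\alpha_{t-1+i}\|x_i\|$. By Minkowski's inequality,
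\[
\Big(\sum_{t\ge1}\delta_t(x)^2\Big)^{1/2}\le\sum_i\|x_i\|\Big(\sum_{k\ge i}\alpha_k^2\Big)^{1/2}\le CR(x).
\]
When $R(x)<\infty$, let $\prob_x$ be the law of $(Y_t)_{t\ge1}$ started from $x$. The induction in (a) gives $\E_x\|\lambda_t\|\le C(1+R(x))$.

The Kullback--Leibler divergence is the Bregman divergence of the convex conjugate of $A$, whose Hessian is $V^{-1}$. On the range of $f$, Assumption \textbf{V} thus gives
\[
\mathrm{KL}(P_\lambda|P_{\lambda'})\le C\|\lambda-\lambda'\|^2\big(1+\|\lambda\|+\|\lambda-\lambda'\|\big).
\]
Along a common future path, the conditional means at time $t$ for two pasts $x,x'$ differ by at most $\delta_t(x)+\delta_t(x')$. By the chain rule, $\mathrm{KL}(\prob_x|\prob_{x'})\le C(1+R(x)+R(x'))^3$. In particular, all the laws $\prob_x$ are equivalent. The entropy inequality gives, for every event $E$,
\begin{equation}\label{ac}
\prob_x(E)\log\frac1{\prob_{x'}(E)}\le\mathrm{KL}(\prob_x|\prob_{x'})+\log2\le C\big(1+R(x)+R(x')\big)^3 .
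\end{equation}

We claim that $\prob_0$ has a trivial tail. Let $E$ be a tail event, and write $E=\{(Y_{n+t})_{t\ge1}\in E_n\}$. With $H_n=(Y_n,\ldots,Y_1,0,\ldots)$, martingale convergence gives $\prob_{H_n}(E_n)\to\mathbf 1_E$ almost surely. Also $\sup_n\E_0R(H_n)<\infty$. If $0<\prob_0(E)<1$, we can therefore find pasts $x_n,x_n'$ on which $R$ is bounded, with $\prob_{x_n}(E_n)\to1$ and $\prob_{x_n'}(E_n)\to0$. This contradicts (\ref{ac}).

Apply backward martingale convergence to $d\prob_x/d\prob_0$. It shows that the total variation distance $r_n(x)$ between $\prob_x$ and $\prob_0$ on $\sigma(Y_t,\,t>n)$ tends to zero. For any stationary solution, dominated convergence gives $\bar r_n:=\E r_n(Y_0,Y_{-1},\ldots)\to0$. The law of this solution is thus the total variation limit of the shifts of $\prob_0$, which proves uniqueness. Its coefficient of absolute regularity at lag $n+1$ is at most $2\bar r_n$. \qed

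\subsubsection{Proof of Theorem \ref{phase}}

Fix $\kappa_0\in(1/a,\kappa)$. We first find a stochastically monotone statistic whose mean moves at speed greater than $\kappa_0$.

By Kantorovich duality and truncation, there are $\lambda,\lambda'\in\Lambda$ and a bounded $1$-Lipschitz function $g_0$ on $\N_0^m$ with $\E_{\lambda'}g_0-\E_\lambda g_0>\kappa_0\|\lambda'-\lambda\|$. Let $e=(\lambda'-\lambda)/\|\lambda'-\lambda\|$. The mean value theorem gives a point $\bar\lambda\in\Lambda$ at which the functional
\[
\mathcal D\varphi=\frac d{d\tau}\E_{\bar\lambda+\tau e}\,\varphi\,\Big|_{\tau=0}
\]
satisfies $\mathcal Dg_0>\kappa_0$. This functional is integration against a finite signed measure of total mass zero.

Distances in $\N_0^m$ are integers, so the functions $\lfloor g_0+\omega\rfloor$, $\omega\in[0,1]$, are $1$-Lipschitz. Their average over $\omega$ is $g_0$. One of them, say $g_1$, therefore satisfies $\mathcal Dg_1>\kappa_0$. Up to a constant, $g_1$ is a finite sum of indicators $\mathbf 1\{g_1\ge i\}$. Let $g_2$ be the sum of those on which $\mathcal D$ is strictly positive. Then $g_2$ is $1$-Lipschitz and $\mathcal Dg_2>\kappa_0$. For $\tau$ near $0$, each retained set has increasing probability under $P_{\bar\lambda+\tau e}$, so the law of $g_2$ is stochastically increasing in $\tau$.

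Let $H(\tau)=\E_{\bar\lambda+\tau e}\,g_2$. For $\delta>0$ and $s\in[-1,1]$, put
\[
g=(g_2-H(0))/\delta,\qquad\tau(s)=H^{-1}(H(0)+\delta s),\qquad\lambda(s)=\bar\lambda+\tau(s)e,
\]
where $H^{-1}$ is the local inverse. Take $\delta$ so small that $\tau(s)$ stays in the above neighbourhood of $0$, that $0<\tau'\le\delta/\kappa_0$, and that $|\tau(s)/\tau'(0)-s|\le1/4$. The laws $q_s$ of $g$ under $P_{\lambda(s)}$ satisfy the conditions of Section 5.1, with $\mathcal A=g(S)$ and $B=\max(1,\sup|g|)$. Take $G$ from Proposition \ref{scalar} with $1+\varepsilon=a\kappa_0$, and define
\[
f(y)=\lambda\big(G(g(y_1),g(y_2),\ldots)\big).
\]
Since $g$ is $(1/\delta)$-Lipschitz, (\ref{lip}) holds with $\alpha_k=a_k/\kappa_0$. This proves (a).

Let $X$ be the process with time average $\mu$, and put $s_t=G(X_{t-1},X_{t-2},\ldots)$. Given $X$, draw the $Y_t$ independently from $P_{\lambda(s_t)}(\,\cdot\,|\,g=X_t)$. Then $Y$ is stationary and $g(Y_t)=X_t$. Given $(X_i)_{i<t}$, the variables $(Y_i)_{i<t}$ are independent of $X_t$. So $Y$ solves (\ref{model}), and it is integrable because $f$ is bounded. By the proof of Theorem \ref{stab}(a), almost every ergodic component of $Y$ is a solution. Almost every component also satisfies $\E g(Y_0)=\mu$. This proves (b).

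For such a component, $\E s_0=\mu$ and $\E Y_0=\bar\lambda+e\,\E\tau(s_0)$, with $|\E\tau(s_0)/\tau'(0)-\mu|\le1/4$. This proves (c). \qed

\subsubsection{Proof of Theorem \ref{class}}

The equivalence of (i) and (ii) follows from Theorem \ref{phase} and Theorem \ref{stab}(a),(b). Write $Y_{-l}=(Y_i)_{i\ne l}$.

\emph{(ii)$\Rightarrow$(iv).} If $\lambda$ and $\lambda'$ differ only in coordinate $l$, every coupling satisfies $\E\|Y-Y'\|\ge\|\lambda-\lambda'\|+\E\|Y_{-l}-Y'_{-l}\|$. When $\kappa=1$, an optimal coupling thus has $Y_{-l}=Y'_{-l}$.

\emph{(iv)$\Rightarrow$(ii).} Increase $\lambda_l$ while keeping the other means fixed. The law of $Y_{-l}$ does not change, and $\eta_l$ increases because $\partial\eta_l/\partial\lambda_l=(V^{-1})_{ll}>0$. The conditional law of $Y_l$ given $Y_{-l}$ is proportional to $e^{\eta_ly_l}h(y)$, so it increases stochastically. Hence there is a coupling with $Y_{-l}=Y'_{-l}$ and $Y_l\le Y'_l$, and its cost is $\lambda'_l-\lambda_l$. Any two points $\lambda,\lambda'$ of the open convex set $\Lambda$ are joined inside $\Lambda$ by a path parallel to the axes, of length $\|\lambda-\lambda'\|$. The triangle inequality gives $\kappa=1$.

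\emph{(iv)$\Rightarrow$(iii).} We have $\partial V_{ij}/\partial\lambda_l=0$ for $l\notin\{i,j\}$, and the sections of $\Lambda$ are convex.

\emph{(iii)$\Rightarrow$(iv).} The cumulants of $Y_{-l}$ are obtained from the functions $\lambda_i$, $i\ne l$, by applying the operators $\partial/\partial\eta_j=\sum_kV_{jk}\,\partial/\partial\lambda_k$ with $j\ne l$. By (iii), these operators preserve the functions that do not depend on $\lambda_l$. The cumulants determine the law, because the Laplace transform is finite near the origin. \qed

\subsection{Proof of Theorem \ref{contig}}

Define $R$ with an exponent $\gamma>3/2$ valid for both $f_1$ and $f_2$, and let $\prob^1_x,\prob^2_x$ be the corresponding laws. Under either description, the first segment $y$ is drawn from $\prob^1_x$ for a random past $x$. The second is then drawn from $\prob^2_{x'}$ for a random past $x'$, which may depend on $y$. In both cases, $\E R(x)$ and $\E R(x')$ are bounded uniformly in $n$.

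Let $E_n^y$ be the section of $E_n$ at $y$, and put $\phi_n(y)=\prob^2_0(E_n^y)$. The probability of $E_n$ is $\E\,\prob^2_{x'}(E_n^y)$. Use (\ref{ac}) in both directions, together with the tightness of $R(x')$. This shows that the probability of $E_n$ tends to zero if and only if $\phi_n(y)\to0$ in probability. The latter means that $\E\,\prob^1_x(\phi_n>\varepsilon)\to0$ for all $\varepsilon>0$. By (\ref{ac}) again, this holds if and only if $\prob^1_0(\phi_n>\varepsilon)\to0$ for all $\varepsilon>0$. The last condition is the same for $\mathbf P_n^I$ and $\mathbf P_n^B$. \qed

\begin{thebibliography}{99}
\bibitem{AF} Aknouche, A. and Francq, C. (2021). Count and duration time series with equal conditional stochastic and mean orders. \emph{Econometric Theory} 37.
\bibitem{BL} Bar-Lev, S. K., Bshouty, D., Enis, P., Letac, G., Lu, I.-L. and Richards, D. (1994). The diagonal multivariate natural exponential families and their classification. \emph{J. Theoret. Probab.} 7.
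\bibitem{BN} Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.
\bibitem{BHS} Berger, N., Hoffman, C. and Sidoravicius, V. (2018). Non-uniqueness for specifications in $\ell^{2+\epsilon}$. \emph{Ergodic Theory Dynam. Systems} 38.
\bibitem{BK} Bramson, M. and Kalikow, S. (1993). Nonuniqueness in $g$-functions. \emph{Israel J. Math.} 84.
\bibitem{DL} Davis, R. A. and Liu, H. (2016). Theory and inference for a class of nonlinear models with application to time series of counts. \emph{Statist. Sinica} 26.
\bibitem{DNT} Debaly, Z. M., Neumann, M. H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.
\bibitem{DT} Debaly, Z. M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.
\bibitem{DK} Diop, M. L. and Kengne, W. (2021). A general procedure for change-point detection in multivariate time series. arXiv:2104.13789.
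\bibitem{DFT} Doukhan, P., Fokianos, K. and Tj{\o}stheim, D. (2012). On weak dependence conditions for Poisson autoregressions. \emph{Statist. Probab. Lett.} 82.
\bibitem{DW} Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite memory. \emph{Stochastic Process. Appl.} 118.
\bibitem{DF} Dubins, L. E. and Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. \emph{Ann. Math. Statist.} 37.
\bibitem{F} Fokianos, K., St{\o}ve, B., Tj{\o}stheim, D. and Doukhan, P. (2020). Multivariate count autoregression. \emph{Bernoulli} 26.
\bibitem{GGT} Gallesco, C., Gallo, S. and Takahashi, D. Y. (2018). Dynamic uniqueness for stochastic chains with unbounded memory. \emph{Stochastic Process. Appl.} 128.
\bibitem{HS} Hammond, A. and Sheffield, S. (2013). Power law P\'olya's urn and fractional Brownian motion. \emph{Probab. Theory Related Fields} 157.
\bibitem{H} Hulse, P. (2006). An example of non-unique $g$-measures. \emph{Ergodic Theory Dynam. Systems} 26.
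\bibitem{JO} Johansson, A. and \"Oberg, A. (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10.
\bibitem{JOP} Johansson, A., \"Oberg, A. and Pollicott, M. (2007). Countable state shifts and uniqueness of $g$-measures. \emph{Amer. J. Math.} 129.
\bibitem{Vi} Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{thebibliography}

\end{document}
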